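\documentclass[11pt,leqno,letterpaper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Supp}[1]{\operatorname{supp}(#1)}

\begin{document}

\title[A Regularized Formulation with Only Maximum Cliques]{A Regularized Motzkin--Straus Program Whose Local Maximizers Are the Maximum Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Convex regularization of the Motzkin--Straus program removes the local maximizers that are not cliques, but it keeps one local maximizer for each maximal clique. We show that a concave regularizer, applied to a larger graph, can remove every non-global local maximizer. For each fixed integer $\alpha\le -2$, a graph $G$ can be transformed in polynomial time into an unweighted graph, with adjacency matrix $\m{A}'$, such that the local maximizers of $\m{x}\tr\m{A}'\m{x}+\alpha\|\m{x}\|_2^2$ over the simplex are all global and correspond bijectively to the maximum cliques of $G$. The main step is an exact simulation of arbitrary standard quadratic programs by unweighted graphs. We also settle all other rational values of $\alpha$. Recognizing a local maximizer is coNP-complete when $\alpha$ is an integer not exceeding $-2$, and takes polynomial time otherwise. Unless NP $=$ coNP, these integers are therefore the only rational parameters for which such a formulation exists.
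\end{abstract}

\maketitle

\section{Introduction.}
\label{introduction}

Consider a simple, undirected and unweighted graph $G$ with vertex set $\C{V}=\{1,\ldots,n\}$ and adjacency matrix $\m{A}$. A set of pairwise adjacent vertices is a \emph{clique}. It is \emph{maximal} if no vertex can be added to it, and \emph{maximum} if it has the largest possible cardinality, written $\omega(G)$. Computing a maximum clique is the \emph{Maximum Clique Problem} (MCP), one of the original NP-hard problems \cite{Karp}.

Many heuristics for the MCP (see the survey \cite{BBPP}) apply a local optimization method to the program
\begin{equation}\tag*{$P(G,\alpha)$}
\max\quad \m{x}\tr\m{A}\m{x}+\alpha\|\m{x}\|_2^2
\qquad\mbox{subject to}\quad \m{x}\in\Delta_n\;,
\end{equation}
where $\Delta_n=\{\m{x}\in\R^n:\m{x}\ge\m{0},\ \m{1}\tr\m{x}=1\}$ and $\alpha$ is a fixed parameter. For a non-empty set $C\subseteq\C{V}$, let $\m{x}(C)\in\Delta_n$ be the vector with entries $1/|C|$ on $C$ and $0$ elsewhere. The case $\alpha=0$ is classical.

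\begin{theorem}[Motzkin and Straus \cite{MS}]
The optimal value of $P(G,0)$ equals $1-1/\omega(G)$, and it is attained at $\m{x}(C)$ whenever $C$ is a maximum clique.
\end{theorem}

What a local method can return is governed by the local maximizers. For $\alpha=0$ these can be recognized in polynomial time \cite{GHPR}, but they need not be supported on cliques \cite{PJ}. Bomze \cite{Bomze} proved that for $\alpha=\frac12$ they are exactly the vectors $\m{x}(C)$ with $C$ a maximal clique, and the same holds for all $\alpha\in(0,1)$ \cite{BBPR}. Hungerford and Rinaldi \cite{HR} extended this to every permutation-invariant regularizer $\Phi(\m{x})$ whose Hessian is positive definite and has norm less than $2$. They also gave a graph on five vertices in which, for $\alpha=0$, a maximal clique is \emph{not} a local maximizer: along the segment leading to a larger clique, the objective is flat to first order and increases to second order. First-order points of $P(G,\alpha)$ are studied in \cite{BTP}, and reductions of other combinatorial problems to the regularized program are collected in \cite{MEW}.

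In the strictly convex formulations, every small maximal clique remains a trap. The annealing heuristic of \cite{BBPR} attacks this with negative values of $\alpha$, which destabilize small cliques but bring back local maximizers that are not characteristic vectors. This raises the question of how far regularization can go. Can it remove \emph{all} local maximizers other than those that encode maximum cliques?

In this paper we answer the question for every rational $\alpha$, allowing the graph to be modified first in polynomial time. The answer depends on the arithmetic of $\alpha$.
\begin{itemize}
\item If $\alpha$ is an integer and $\alpha\le-2$, the answer is yes. From $G$ we construct an unweighted graph $G'$, whose vertex set contains $\C{V}$, such that $\m{x}\mapsto\Supp{\m{x}}\cap\C{V}$ is a bijection from the local maximizers of $P(G',\alpha)$ onto the maximum cliques of $G$. All these local maximizers are strict and global (Theorem \ref{thmMain}).
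\item For the same values of $\alpha$, the program is universal. Every standard quadratic program with rational data has the same local, strict local and global optimizers as some $P(G',\alpha)$, up to projection and normalization, and $G'$ has polynomial size (Theorem \ref{thmSim}).
\item Recognizing a local maximizer of $P(G,\alpha)$ is coNP-complete for $\alpha=-2,-3,\ldots$, and takes polynomial time for every other rational $\alpha$ (Theorem \ref{thmDich}). For those other values the answer to the question is no, unless NP $=$ coNP (Corollary \ref{corOnly}).
\end{itemize}
For instance, recognition is hard at $\alpha=-2$ and $\alpha=-3$, and easy at $\alpha=-1$ and $\alpha=-\frac52$. We also show that, unless P $=$ NP, the answer is no for every regularizer that keeps the maximum cliques as local maximizers. This includes all those of \cite{HR}.

For quadratic programs with arbitrary rational data, it is NP-hard to test local optimality \cite{MK,PS} and to find a local optimizer \cite{AZ}. See \cite{KPP} for the role of the number of negative eigenvalues, and \cite{FGHS,GH,DFI} for the complexity of first-order points. These results do not apply to $P(G,\alpha)$, whose only free datum is a $0/1$ matrix. Our proofs borrow several ideas. The escape from a suboptimal clique is modelled on the five-vertex example of \cite{HR}. Circuits are encoded in quadratic programs in \cite{FGHS}, by a different construction, and a slack variable is used in \cite{GH} to pass to a simplex. Attaching cliques to a graph in order to alter diagonal entries goes back to Hoffman \cite{Hoffman}, who lets the cliques grow without bound. We use cliques of fixed size and control the linear term as well.

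The remainder of the paper has five sections. Section \ref{sectPreserve} treats the regularizers that preserve cliques. In Section \ref{sectStQP}, we formulate the MCP as a standard quadratic program without non-global local optima. In Section \ref{sectSim}, we simulate any such program by an unweighted graph. Section \ref{sectOther} deals with the remaining values of $\alpha$, and Section \ref{conclusions} concludes.

{\bf Notation.}
We write $[n]=\{1,\ldots,n\}$ and $\R^n_+$ for the nonnegative orthant. The symbols $\m{0}$, $\m{1}$, $\m{e}_i$ and $\m{I}$ stand for the zero vector, the all-ones vector, the $i$-th unit vector and the identity matrix. The set of indices of the nonzero entries of $\m{x}$ is $\Supp{\m{x}}$. Subscripts that are sets select subvectors and submatrices. A \emph{standard quadratic program} is a problem of the form $\min\{\m{z}\tr\m{Q}\m{z}:\m{z}\in\Delta_m\}$ with $\m{Q}$ symmetric. Running times are measured in the binary encoding length of the input, with $\alpha$ fixed. We always put
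\[
\lambda:=1-\alpha\;,
\]
and we let $\m{B}=\m{1}\m{1}\tr-\m{I}-\m{A}$ be the adjacency matrix of the complement of the graph. Then
\begin{equation}\label{complement}
\m{x}\tr\m{A}\m{x}+\alpha\|\m{x}\|_2^2=1-\m{x}\tr(\lambda\m{I}+\m{B})\m{x}\qquad\forall\;\m{x}\in\Delta_n\;.
\end{equation}

\section{Regularizers that preserve cliques.}
\label{sectPreserve}

We first explain why it is necessary to leave the usual framework. Call a function $\Phi:\Delta_n\to\R$ \emph{clique-preserving} if, for every graph on $[n]$ and every maximum clique $C$ of that graph, $\m{x}(C)$ is a local maximizer of $\m{x}\tr\m{A}\m{x}+\Phi(\m{x})$ over $\Delta_n$. No smoothness or convexity is assumed. All regularizers of \cite{HR} have this property, by \cite[Proposition 2.4]{HR}. Call a clique \emph{exchange-maximal} if it is maximal and no larger clique is obtained from it by deleting one vertex and adding two.

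\begin{proposition}\label{propPreserve}
If $\Phi$ is clique-preserving and $C$ is an exchange-maximal clique of $G$, then $\m{x}(C)$ is a local maximizer of $\m{x}\tr\m{A}\m{x}+\Phi(\m{x})$ over $\Delta_n$.
\end{proposition}

\begin{proof}
For each $j\notin C$ choose a non-neighbor $\sigma(j)\in C$, and let $\sigma(i)=i$ for $i\in C$. Let $G^*$, with adjacency matrix $\m{A}^*$, be the graph in which $j$ and $k$ are adjacent exactly when $\sigma(j)\ne\sigma(k)$. Then $C$ is a maximum clique of $G^*$.

Let $X$ be the set of vertices outside $C$ having at least two non-neighbors in $C$. Each $j\in X$ is adjacent in $G^*$, but not in $G$, to some vertex of $C$. Conversely, let $\{j,k\}$ be an edge of $G$ but not of $G^*$. Then $\sigma(j)=\sigma(k)=i$ for some $i$, and $j,k\notin C$. At least one of $j,k$ lies in $X$, since otherwise $(C\setminus\{i\})\cup\{j,k\}$ would be a clique of $G$. Therefore
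\[
\tfrac12\,\m{x}\tr(\m{A}^*-\m{A})\m{x}\;\ge\;\sum_{j\in X}x_j\Big(\min_{i\in C}x_i-\sum_{k\notin C}x_k\Big)\qquad\forall\;\m{x}\in\Delta_n\;.
\]
The right side is nonnegative near $\m{x}(C)$, and the left side vanishes at $\m{x}(C)$. Since $\m{x}(C)$ is a local maximizer for $G^*$, it is one for $G$.
\end{proof}

An exchange-maximal clique is reached after at most $n$ improving steps. So with a clique-preserving regularizer, some local maximizer can be computed in polynomial time on every graph. Unless P $=$ NP, no polynomial-time transformation of the graph can then ensure that a maximum clique of the original graph is recoverable, in polynomial time, from every local maximizer.

\section{A formulation without non-global local optima.}
\label{sectStQP}

In this section we allow arbitrary rational coefficients. The idea is to keep two copies of the clique constraints, which share one unit of mass. The reward is chosen so that mass can be moved from one copy to the other at no first-order cost.

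For $k\in\{1,2\}$, introduce the nonnegative variables
\[
t^k,\qquad y^k_v,\ r^k_v\quad(0\le v\le n),\qquad \bar y^k_v\quad(1\le v\le n)\;,
\]
and put $\bar y^k_0:=0$. We collect them in a vector $\m{z}\in\R^{6n+6}_+$ whose first $n$ entries are $y^1_1,\ldots,y^1_n$. The index $0$ serves only to break ties between the copies. Set $a^k_v:=2$ for all $k$ and $v$, except that $a^2_0:=1$, and let
\[
W:=2n+2,\qquad \Lambda:=5W^2,\qquad \psi(y,r):=\big(y+r-\tfrac12\big)^2-\tfrac12y^2\;.
\]
With $\bar{\C{E}}$ denoting the set of unordered pairs of distinct non-adjacent vertices of $G$, define
\begin{align*}
F(\m{z}):=\frac\Lambda2(t^1+t^2-1)^2+\sum_{k=1}^2\bigg[&\frac\Lambda2\sum_{v=0}^n(y^k_v+\bar y^k_v-t^k)^2+\sum_{v=0}^na^k_v\,\psi(y^k_v,r^k_v)\\
&+2\Lambda\sum_{v=1}^ny^k_v\bar y^k_v+2\Lambda\sum_{\{u,v\}\in\bar{\C{E}}}y^k_uy^k_v\bigg]\;.
\end{align*}
We study the problem
\begin{equation}\label{PF}
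\min\quad F(\m{z})\qquad\mbox{subject to}\quad\m{z}\ge\m{0}\;.
\end{equation}

Let $h(s):=\min\{s,1-s\}$ for $s\in\R$. This function is $1$-Lipschitz, satisfies $h(s)=h(1-s)$, and vanishes only at $0$ and $1$. For $y\ge0$, the strictly convex function $\psi(y,\cdot)$ is minimized over $r\ge0$ at $r(y):=\max\{\frac12-y,0\}$, and
\begin{equation}\label{psi}
\psi(y,r(y))=-\int_0^yh(s)\,ds\;,\qquad \frac{\partial\psi}{\partial y}(y,r(y))=-h(y)\;.
\end{equation}

Let $C_1,C_2$ be cliques, possibly empty, and let $\theta\in[0,1]$. Define the point $\m{z}(C_1,C_2,\theta)$ by $t^1=1-\theta$, $t^2=\theta$ and
\[
(y^k_v,\bar y^k_v)=
\begin{cases}(t^k,0),&v\in C_k\cup\{0\},\\ (0,t^k),&v\in\C{V}\setminus C_k,\end{cases}
\qquad r^k_v=r(y^k_v)\;.
\]
For $\theta=0$ this point depends only on $C_1$, and we call it $\m{z}^1(C_1)$. For $\theta=1$ it depends only on $C_2$, and we call it $\m{z}^2(C_2)$. Put
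\[
W_k:=\sum_{v\in C_k\cup\{0\}}a^k_v\;,\qquad\mbox{so that}\qquad W_1=2|C_1|+2,\quad W_2=2|C_2|+1\;.
\]
All terms of $F$ that contain $\Lambda$ vanish at $\m{z}(C_1,C_2,\theta)$. Hence (\ref{psi}) gives
\begin{equation}\label{path}
F(\m{z}^k(C_k))=-\frac{W_k}4\;,\qquad \frac{d}{d\theta}F(\m{z}(C_1,C_2,\theta))=(W_1-W_2)\,h(\theta)\;.
\end{equation}

\begin{lemma}\label{lemmaCoercive}
Problem {\rm(\ref{PF})} has a global minimizer. Moreover, $\nabla F(\m{z})\m{z}>0$ whenever $\m{z}\ge\m{0}$ and $\|\m{z}\|_\infty>12\Lambda$.
\end{lemma}

\begin{proof}
Write $F=F_2+F_1+F(\m{0})$, with $F_i$ homogeneous of degree $i$, and let $\mu=\|\m{z}\|_\infty$. On the orthant,
\[
F_2(\m{z})\ge\tfrac12\Big[(t^1+t^2)^2+\sum_{k,v}(y^k_v+\bar y^k_v-t^k)^2+\sum_{k,v}(y^k_v+r^k_v)^2\Big]\ge\frac{\mu^2}8\;,
\]
because one of the quantities being squared is at least $\mu/2$. Also $|F_1(\m{z})|\le(2\Lambda+4W)\mu\le3\Lambda\mu$. Thus $F$ is coercive on the orthant, and $\nabla F(\m{z})\m{z}=2F_2(\m{z})+F_1(\m{z})\ge\mu(\mu/4-3\Lambda)$.
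\end{proof}

\begin{lemma}\label{lemmaCandidates}
Every local minimizer of {\rm(\ref{PF})} equals $\m{z}^k(C)$ for some $k\in\{1,2\}$ and some clique $C$.
\end{lemma}

\begin{proof}
Let $\m{z}$ be a local minimizer. If $y^k_v$ and $\bar y^k_v$ were both positive, we could increase one and decrease the other at the same rate, in either direction. The second derivative of $F$ along this line is $a^k_v-4\Lambda<0$, which is impossible. Likewise, if $y^k_u,y^k_v>0$ with $\{u,v\}\in\bar{\C{E}}$, the corresponding second derivative is $a^k_u+a^k_v-2\Lambda<0$. So $C_k:=\{v\in\C{V}:y^k_v>0\}$ is a clique, and $\bar y^k_v=0$ for $v\in C_k$.

Restrict $F$ to the face of the orthant on which $y^k_v=0$ for $v\in\C{V}\setminus C_k$ and $\bar y^k_v=0$ for $v\in C_k$, for both $k$. The product terms vanish identically on this face. Optimality in the variables $r^k_v$ and $\bar y^k_v$ gives $r^k_v=r(y^k_v)$ for all $v$, and $\bar y^k_v=t^k$ for $v\in\C{V}\setminus C_k$.

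For $v\in C_k\cup\{0\}$, the derivative with respect to $y^k_v$ is $\Lambda(y^k_v-t^k)-a^k_vh(y^k_v)$. It vanishes if $y^k_v>0$. If $y^k_v=0$, it equals $-\Lambda t^k$ and must be nonnegative, so it vanishes again. Thus
\begin{equation}\label{foc1}
\Lambda(y^k_v-t^k)=a^k_v\,h(y^k_v)\qquad\forall\;v\in C_k\cup\{0\}\;.
\end{equation}
This implies $|h(y^k_v)-h(t^k)|\le\frac W\Lambda|h(y^k_v)|$, and therefore
\begin{equation}\label{hclose}
|h(y^k_v)-h(t^k)|\le\frac W{\Lambda-W}\,|h(t^k)|\;.
\end{equation}
Since $W_k\le W$ and $W^2/(\Lambda-W)<\frac14$, there are numbers $\widetilde W_k$ with
\[
\sum_{v\in C_k\cup\{0\}}a^k_v\,h(y^k_v)=\widetilde W_k\,h(t^k)\;,\qquad|\widetilde W_k-W_k|<\tfrac14\;.
\]
In particular $0<\widetilde W_k<W+\frac14$. As $W_1$ is even and $W_2$ is odd, $|\widetilde W_1-\widetilde W_2|>\frac12$. Put $\delta:=t^1+t^2-1$. By (\ref{foc1}), the first-order condition for $t^k$ reads
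\begin{equation}\label{foc2}
\Lambda\delta\ge\widetilde W_k\,h(t^k)\;,\qquad\mbox{with equality if }t^k>0\;.
\end{equation}
This rules out $t^1=t^2=0$, and two cases remain.

{\bf Case 1:} $t^1,t^2>0$. By (\ref{foc2}),
\[
\Lambda|\delta|\,\frac{|\widetilde W_1-\widetilde W_2|}{\widetilde W_1\widetilde W_2}=|h(t^1)-h(t^2)|=|h(t^1)-h(1-t^2)|\le|\delta|\;.
\]
The coefficient of $|\delta|$ on the left exceeds $\Lambda/(4W^2)>1$, so $\delta=0$. Then $0<t^1<1$, while (\ref{foc2}) gives $h(t^1)=0$. This is a contradiction.

{\bf Case 2:} exactly one $t^k$ is positive. Then $\Lambda|t^k-1|=\widetilde W_k|h(t^k)|\le\widetilde W_k|t^k-1|$, so $t^k=1$. Hence $h(t^1)=h(t^2)=0$. By (\ref{hclose}) and (\ref{foc1}), $y^j_v=t^j$ for both $j$ and all $v\in C_j\cup\{0\}$. Therefore $\m{z}=\m{z}^k(C_k)$.
\end{proof}

\begin{proposition}\label{propF}
The local minimizers of {\rm(\ref{PF})} are exactly the points $\m{z}^1(C)$ with $C$ a maximum clique. Each of them is strict and global.
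\end{proposition}

\begin{proof}
Apply (\ref{path}) with $C_1=C_2=C$. Then $W_1>W_2$, so $F$ decreases strictly as we leave $\m{z}^2(C)$ along the path. Thus $\m{z}^2(C)$ is never a local minimizer. If $C$ is not maximum, apply (\ref{path}) with $C_1=C$ and $|C_2|>|C|$. Then $W_1<W_2$, so $\m{z}^1(C)$ is not a local minimizer either.

By Lemma \ref{lemmaCandidates}, only the points in the statement remain. They have the same objective value, and one of them is a global minimizer by Lemma \ref{lemmaCoercive}. So they are all global minimizers. Since there are finitely many, they are strict.
\end{proof}

\begin{corollary}\label{corStQP}
Let $m=6n+7$. One can compute in polynomial time a rational symmetric $m\times m$ matrix $\m{Q}$ and, for any given clique $C$, a rational point $\hat{\m{z}}(C)\in\Delta_m$ with $\Supp{\hat{\m{z}}(C)}\cap\C{V}=C$, such that the following holds. The local minimizers of $\m{z}\tr\m{Q}\m{z}$ over $\Delta_m$ are exactly the points $\hat{\m{z}}(C)$ with $C$ a maximum clique, and each is strict and global.
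\end{corollary}

\begin{proof}
Let $\rho=13\Lambda(6n+6)$, and add the constraint $\m{1}\tr\m{z}\le\rho$ to (\ref{PF}). By Lemma \ref{lemmaCoercive}, no point at which this constraint is tight is a local minimizer. It is slack at every $\m{z}^1(C)$. So the local minimizers are unchanged. Appending a slack variable and dividing by $\rho$ maps the new feasible set onto $\Delta_m$, and we let $\hat{\m{z}}(C)$ be the image of $\m{z}^1(C)$. Finally, on $\Delta_m$ every quadratic polynomial agrees with a quadratic form, obtained by multiplying the terms of lower degree by powers of the sum of the variables.
\end{proof}

\section{Simulation by unweighted graphs.}
\label{sectSim}

Throughout this section $\alpha\le-2$ is an integer, so that $\lambda\ge3$. We work on the orthant, by means of the following standard observation.

\begin{lemma}\label{lemmaOrthant}
Let $\m{M}$ be a symmetric $n\times n$ matrix with nonnegative entries and positive diagonal, and let $b>0$. The map $\m{x}\mapsto b\,\m{x}/(\m{x}\tr\m{M}\m{x})$ is a bijection from the local minimizers of $\m{x}\tr\m{M}\m{x}$ over $\Delta_n$ onto the local minimizers of $\frac12\m{u}\tr\m{M}\m{u}-b\,\m{1}\tr\m{u}$ over $\R^n_+$. Strict and global minimizers correspond under this map.
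\end{lemma}

\begin{proof}
The origin is not a local minimizer of the second problem. Any other point of the orthant is $\m{u}=s\m{x}$ with $s>0$ and $\m{x}\in\Delta_n$, and this parametrization is a homeomorphism. With $q=\m{x}\tr\m{M}\m{x}>0$, the objective equals $\frac q2(s-b/q)^2-b^2/(2q)$, from which all the assertions follow.
\end{proof}

A \emph{labelled graph} is a graph $\Gamma$, with adjacency matrix $\m{B}$, in which each vertex $v$ carries a pair of numbers $(d_v,c_v)$. Its \emph{energy} is
\[
g_\Gamma(\m{x}):=\tfrac12\m{x}\tr\m{B}\m{x}+\sum_v\big(\tfrac12d_vx_v^2-c_vx_v\big)\;.
\]
Suppose that all labels equal $(\lambda,\lambda)$, and let $G'$ be the complement of $\Gamma$. By (\ref{complement}) and Lemma \ref{lemmaOrthant}, $P(G',\alpha)$ is then equivalent to minimizing $g_\Gamma$ over the orthant. (This energy is also, up to sign and scaling, the potential of the network games in \cite{BKD}.) We first realize a given matrix with a few kinds of labels, and then make all labels equal.

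\subsection{Linear circuits.}

A \emph{circuit} is a system of linear equations built by adding \emph{gates} one at a time. Each gate brings as many new variables as new equations, and may use earlier variables as inputs. Each equation has its own noise term $\xi$. There are three kinds of gates.
\begin{itemize}
\item A \emph{source} has the new variable $s$ and the equation $s=\frac12+\xi$.
\item A \emph{negation} with input $u$ has the new variable $p$ and the equation $p+u=1+\xi$.
\item A \emph{triangle} with inputs $u,u'$ has the new variables $p,q,r$ and the equations
\[
p+q+u=1+\xi_1\;,\qquad p+r+u'=1+\xi_2\;,\qquad q+r=1+\xi_3\;.
\]
The input $u'$ may be absent, in which case it is read as $0$.
\end{itemize}
The solution of the triangle equations is
\begin{equation}\label{triangle}
\begin{aligned}
p&=\tfrac12(1-u-u'+\xi_1+\xi_2-\xi_3)\;,\\
q&=\tfrac12(1-u+u'+\xi_1-\xi_2+\xi_3)\;,\\
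r&=\tfrac12(1+u-u'-\xi_1+\xi_2+\xi_3)\;.
\end{aligned}
\end{equation}
We require that the variable of a source be used as an input exactly once, the variable of a negation at most twice, and each variable of a triangle at most once. The two inputs of a triangle will always be distinct.

A circuit has the form $\m{R}\m{u}=\m{b}+\boldsymbol{\xi}$, where $\m{R}$ is a square $0/1$ matrix. This matrix is nonsingular, being block triangular with nonsingular diagonal blocks. Each variable occurs in at most three equations, and two variables share at most one equation. Consequently, up to an additive constant, $\frac12\|\m{R}\m{u}-\m{b}\|_2^2$ is the energy of a labelled graph, in which two variables are adjacent when they share an equation. The variable of a source has the label $(2,\frac32)$. Any other variable has the label $(d,d)$, where $d\in\{1,2,3\}$ is the number of equations containing it.

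It is convenient to regard the noise terms as independent random variables with mean $0$ and variance $1$. Then $\m{u}$ has mean and covariance
\[
\boldsymbol{\mu}=\m{R}^{-1}\m{b}\;,\qquad\boldsymbol{\Sigma}=(\m{R}\tr\m{R})^{-1}\;.
\]
This is only a device for computing these two quantities.

\begin{proposition}\label{propCircuit}
Let $\m{Q}$ be a symmetric $m\times m$ matrix whose entries are positive even integers. In polynomial time one can construct a rational $\eta>0$ and a circuit with a set $O$ of $m$ distinguished variables, such that
\begin{equation}\label{ports}
\boldsymbol{\mu}_O=\Big(\frac12-\frac\eta{64}\Big)\m{1}\;,\qquad\boldsymbol{\Sigma}_{OO}=\frac32\,\m{I}-\eta\,\m{Q}\;.
\end{equation}
Every variable of the circuit has mean in $[\frac18,\frac34]$ and variance at most $5$.
\end{proposition}

\begin{proof}
A \emph{block of type} $(\m{E},\beta)$, where $|\beta|\le\frac12$, is a circuit with $m$ \emph{outputs}. These are $p$-variables of triangles that have not yet been used as inputs, and their mean and covariance are
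\[
\tfrac14(1+\beta)\m{1}\qquad\mbox{and}\qquad\tfrac32\m{I}+\tfrac14\m{E}\;.
\]
To \emph{merge} two disjoint blocks, feed their $i$-th outputs into a new triangle for each $i\in[m]$, and take the $p$-variables of these triangles as the new outputs. The two blocks are independent. So by (\ref{triangle}), merging acts on types by
\begin{equation}\label{merge}
(\m{E},\beta),\ (\m{E}',\beta')\quad\longmapsto\quad\Big(\frac{\m{E}+\m{E}'}4,\ -\frac{\beta+\beta'}2\Big)\;.
\end{equation}

{\bf Part 1: basic blocks.}
Let $s_1$ be a source, and let $s_{j+1}$ be the negation of $s_j$. Then $s_j$ has mean $\frac12$ and variance $j$. Feeding $s_j$ into a triangle with one input gives a variable $p$ with mean $\frac14$ and variance $\frac32+\frac{j-3}4$. We call this a \emph{$j$-chain}.

Taking $m$ disjoint $3$-chains gives a block of type $(\m{0},0)$, the \emph{zero block}. Replacing its $i$-th chain by a $2$-chain or a $4$-chain gives the types $(\mp\m{e}_i\m{e}_i\tr,0)$.

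Next, for $i<j$, replace the $i$-th and $j$-th chains of the zero block by a single sequence $s_1,s_2,s_3$. Feed $s_2$ into the $i$-th triangle and $s_3$ into the $j$-th. The variable $s_2$ is used twice, which is allowed. Since the covariance of $s_2$ and $s_3$ is $-2$, we obtain the type $(\m{E}^{ij},0)$, where
\[
\m{E}^{ij}:=-\m{e}_i\m{e}_i\tr-2(\m{e}_i\m{e}_j\tr+\m{e}_j\m{e}_i\tr)\;.
\]

Finally, feed a source and the output of a $5$-chain into a triangle. The inputs have means $\frac12,\frac14$ and variances $1,2$, so the $p$-variable has mean $\frac18$ and variance $\frac32$. Taking $m$ disjoint copies gives the type $(\m{0},-\frac12)$.

{\bf Part 2: assembly.}
The matrix $-\m{Q}-\sum_{i<j}\frac12Q_{ij}\m{E}^{ij}$ is diagonal and integral. So $-\m{Q}$ is a combination of the matrices $\m{E}^{ij}$ and $\pm\m{e}_i\m{e}_i\tr$ with nonnegative integer coefficients. Expand the coefficients in base $4$, repeat each term as often as its digit requires, and pad with zero matrices. This gives
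\[
-\m{Q}=\sum_{l=1}^{2^k}4^{a_l}\,\m{E}_l\;,\qquad0\le a_l\le a\;,
\]
where each $(\m{E}_l,0)$ is the type of a basic block. Both $2^k$ and $a$ are polynomial in the encoding length of $\m{Q}$.

Merge the $l$-th block with a fresh zero block $a-a_l$ times. By (\ref{merge}), the result has type $(4^{a_l-a}\m{E}_l,0)$. Merging these $2^k$ blocks along a complete binary tree gives a block $\C{B}$ of type $(-4^{-a-k}\m{Q},0)$.

Separately, merge the block of type $(\m{0},-\frac12)$ with a fresh zero block $T:=2a+2k+6$ times. As $T$ is even, this gives a block $\C{B}'$ of type $(\m{0},-2^{-T-1})$.

Now feed the $i$-th outputs of $\C{B}$ and $\C{B}'$ into a last triangle, as $u$ and $u'$ respectively. Let $O$ consist of the $q$-variables of these $m$ triangles. By (\ref{triangle}),
\[
\boldsymbol{\mu}_O=\big(\tfrac12-2^{-T-4}\big)\m{1}\;,\qquad\boldsymbol{\Sigma}_{OO}=\tfrac32\m{I}-4^{-a-k-2}\m{Q}\;.
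\]
This is (\ref{ports}) with $\eta=4^{-a-k-2}$. The number of gates is polynomial.

{\bf Part 3: bounds.}
The variables $s_j$ have mean $\frac12$ and variance at most $5$. The two inputs of a triangle are always independent. So by induction and (\ref{triangle}), each variable of a triangle has variance at most $(5+5+3)/4<5$.

The input means of a triangle are $(\frac12,0)$, or $(\frac12,\frac14)$, or both lie in $[\frac18,\frac38]$. In each case (\ref{triangle}) puts the means of $p,q,r$ in $[\frac18,\frac34]$.
\end{proof}

Take the labelled graph of this circuit, and write $O=\{o_1,\ldots,o_m\}$. Add $m$ \emph{main} vertices, with variables $y_1,\ldots,y_m$ and labels $(\frac32,\frac12)$, and join the $i$-th of them to $o_i$ only. Call the result $\Gamma_0$. Up to a constant, its energy is
\[
\tfrac12\|\m{R}\m{u}-\m{b}\|_2^2+\m{y}\tr\m{u}_O+\tfrac34\|\m{y}\|_2^2-\tfrac12\m{1}\tr\m{y}\;.
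\]
Define $\m{u}^0(\m{y}):=\boldsymbol{\mu}-\sum_iy_i\boldsymbol{\Sigma}\m{e}_{o_i}$. Completing the square in $\m{u}$ and using (\ref{ports}), we obtain
\begin{equation}\label{energy0}
g_{\Gamma_0}(\m{y},\m{u})=g_0(\m{y})+\tfrac12\big\|\m{R}(\m{u}-\m{u}^0(\m{y}))\big\|_2^2+\mbox{const}\;,
\end{equation}
where
\[
g_0(\m{y}):=\eta\Big(\tfrac12\m{y}\tr\m{Q}\m{y}-\tfrac1{64}\m{1}\tr\m{y}\Big)\;.
\]
Let $Y:=\{\m{y}\in\R^m_+:\m{1}\tr\m{y}\le\frac1{64}\}$. By the Cauchy--Schwarz inequality, the entries of $\boldsymbol{\Sigma}$ have absolute value at most $5$. Since $\frac5{64}<\frac18$,
\begin{equation}\label{interior0}
\mbox{all entries of }\m{u}^0(\m{y})\mbox{ lie in }(0,1)\qquad\forall\;\m{y}\in Y\;.
\end{equation}

\subsection{Pendant cliques.}

The labels can be adjusted exactly by attaching small cliques.

\begin{lemma}\label{lemmaPendant}
Let $v$ be a vertex of a labelled graph $\Gamma$. Let $\ell\ge3$ and $1\le r\le s$ be integers, and put
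\[
t:=s+\ell-1\;,\qquad\kappa:=\frac{r(t-r)}{(\ell-1)t}\;,\qquad\nu:=\frac{\ell r}t\;.
\]
Form $\Gamma'$ by adding a clique $K$ of $s$ new vertices with labels $(\ell,\ell)$, joining $r$ of them to $v$, and adding $(\kappa,\nu)$ to the label of $v$. Then
\[
g_{\Gamma'}(\m{x},\m{x}_K)=g_\Gamma(\m{x})+\tfrac12\big(\m{x}_K-\boldsymbol{\phi}(x_v)\big)\tr\m{M}_K\big(\m{x}_K-\boldsymbol{\phi}(x_v)\big)+\mbox{\rm const}\;,
\]
where $\m{M}_K=(\ell-1)\m{I}+\m{1}\m{1}\tr$ is positive definite. The entries of $\boldsymbol{\phi}(x_v)$ are
\[
\frac\ell t-\frac{(t-r)x_v}{(\ell-1)t}\quad\mbox{at the neighbors of }v\;,\qquad
\frac\ell t+\frac{r\,x_v}{(\ell-1)t}\quad\mbox{elsewhere}\;.
\]
\end{lemma}

\begin{proof}
Let $\boldsymbol{\chi}$ be the $0/1$ indicator vector of the neighbors of $v$ in $K$. Then
\[
g_{\Gamma'}-g_\Gamma=\tfrac12\kappa x_v^2-\nu x_v+\tfrac12\m{x}_K\tr\m{M}_K\m{x}_K-(\ell\m{1}-x_v\boldsymbol{\chi})\tr\m{x}_K\;.
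\]
We have $\m{M}_K^{-1}=\frac1{\ell-1}(\m{I}-\frac1t\m{1}\m{1}\tr)$. Hence $\boldsymbol{\chi}\tr\m{M}_K^{-1}\boldsymbol{\chi}=\kappa$ and $\ell\,\boldsymbol{\chi}\tr\m{M}_K^{-1}\m{1}=\nu$. Completing the square with $\boldsymbol{\phi}(x_v)=\m{M}_K^{-1}(\ell\m{1}-x_v\boldsymbol{\chi})$ therefore cancels the first two terms.
\end{proof}

We need only the three kinds of cliques in the following table. In each row, the entries of $\boldsymbol{\phi}(x_v)$ lie in $(0,1)$ whenever $0\le x_v<1$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{|c|c|c|c|c|c|}
\hline
\mbox{kind}&\ell&s&r&(\kappa,\nu)&\mbox{entries of }\boldsymbol{\phi}(x_v)\\
\hline
\mathrm{I}_\ell&\ell&\ell^2-\ell+1&\ell&(1,1)&\frac{1-x_v}\ell,\ \ \frac1\ell+\frac{x_v}{\ell(\ell-1)}\\
\mathrm{II}&3&6&4&(1,\frac32)&\frac38-\frac{x_v}4,\ \ \frac38+\frac{x_v}4\\
\mathrm{III}&3&2&2&(\frac12,\frac32)&\frac34-\frac{x_v}4\\
\hline
\end{array}
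\]

Starting from $\Gamma_0$, attach
\begin{itemize}
\item $3-d$ cliques of kind $\mathrm{I}_3$ to each vertex with label $(d,d)$;
\item one clique of kind II to each source, whose label is $(2,\frac32)$;
\item one clique of kind $\mathrm{I}_3$ and one of kind III to each main vertex, whose label is $(\frac32,\frac12)$.
\end{itemize}
All labels now equal $(3,3)$. Next attach $\lambda-3$ cliques of kind $\mathrm{I}_\lambda$ to every vertex of this graph. In the resulting graph $\Gamma$, all labels equal $(\lambda,\lambda)$.

After the first round, a circuit variable with original label $(d,d)$ has degree at most $2d+3(3-d)+1\le9$, and all other vertices have degree at most $7$. The second round adds $\lambda(\lambda-3)$ to these degrees and creates vertices of degree at most $\lambda^2-\lambda+1$. So $\Gamma$ has maximum degree at most $\lambda^2$.

\subsection{The equivalence.}

From now on, $\m{u}$ denotes the vector of all variables of $\Gamma$ other than the main ones. Combining (\ref{energy0}) with Lemma \ref{lemmaPendant}, we see that $g_\Gamma-g_0$ is, for fixed $\m{y}$, a strictly convex quadratic in $\m{u}$ whose minimum value does not depend on $\m{y}$. Thus
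\begin{equation}\label{energy}
g_\Gamma(\m{y},\m{u})=g_0(\m{y})+\tfrac12(\m{u}-\m{u}(\m{y}))\tr\m{N}(\m{u}-\m{u}(\m{y}))+\mbox{const}\;,
\end{equation}
where $\m{N}$ is positive definite. The affine map $\m{u}(\cdot)$ is obtained by composing $\m{u}^0$ with the maps $\boldsymbol{\phi}$. By (\ref{interior0}) and the table,
\begin{equation}\label{interior}
\m{u}(\m{y})>\m{0}\qquad\forall\;\m{y}\in Y\;.
\end{equation}

\begin{proposition}\label{propLift}
The local minimizers of $g_\Gamma$ over the orthant are exactly the points $(\m{y},\m{u}(\m{y}))$ with $\m{y}$ a local minimizer of $g_0$ over $\R^m_+$. Strict and global minimizers correspond.
\end{proposition}

\begin{proof}
Let $(\m{y},\m{u})$ be a local minimizer of $g_\Gamma$. For $\tau\in[0,1]$, the point $\big(\tau\m{y},\,\tau\m{u}+(1-\tau)\m{u}(\m{0})\big)$ is feasible, by (\ref{interior}). Since $\m{u}(\cdot)$ is affine, its energy is, up to a constant,
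\[
g_0(\tau\m{y})+\frac{\tau^2}2(\m{u}-\m{u}(\m{y}))\tr\m{N}(\m{u}-\m{u}(\m{y}))\;.
\]
The derivative of this expression at $\tau=1$ cannot be positive. As the entries of $\m{Q}$ are at least $1$, it follows that
\[
(\m{1}\tr\m{y})^2\le\m{y}\tr\m{Q}\m{y}\le\tfrac1{64}\m{1}\tr\m{y}\;.
\]
Hence $\m{y}\in Y$. Then $\m{u}(\m{y})$ is feasible, and strict convexity in $\m{u}$ forces $\m{u}=\m{u}(\m{y})$. The same argument applied to $g_0(\tau\m{y})$ shows that every local minimizer of $g_0$ lies in $Y$.

For $\m{y}\in Y$, the constraints on $\m{u}$ are inactive near $(\m{y},\m{u}(\m{y}))$. So by (\ref{energy}), this point is a local (strict local) minimizer of $g_\Gamma$ exactly when $\m{y}$ is one of $g_0$. Finally, $g_\Gamma\ge g_0+\mbox{const}$ everywhere, with equality at these points, and $g_0$ attains its minimum. This gives the assertion on global minimizers.
\end{proof}

\begin{theorem}\label{thmSim}
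Let $\alpha\le-2$ be an integer. Given a rational symmetric $m\times m$ matrix $\m{Q}$, one can construct in polynomial time an unweighted graph $G'$, whose vertex set contains $[m]$, with the following properties.
\begin{itemize}
\item[{\rm 1.}] The map $\pi(\m{x}):=(x_1,\ldots,x_m)\tr/(x_1+\cdots+x_m)$ is a bijection from the local maximizers of $P(G',\alpha)$ onto the local minimizers of $\m{z}\tr\m{Q}\m{z}$ over $\Delta_m$. Strict and global optimizers correspond under $\pi$.
\item[{\rm 2.}] From a rational $\m{z}\in\Delta_m$ one can compute in polynomial time a rational feasible point of $P(G',\alpha)$ that is a local maximizer if and only if $\m{z}$ is a local minimizer.
\item[{\rm 3.}] Each vertex of $G'$ is non-adjacent to at most $(1-\alpha)^2$ other vertices.
\end{itemize}
\end{theorem}

\begin{proof}
Scaling $\m{Q}$ by a positive number and adding a multiple of $\m{1}\m{1}\tr$ changes no optimizer. So we may assume that its entries are positive even integers. Let $G'$ be the complement of $\Gamma$, with the main vertices numbered $1,\ldots,m$. Part 3 is the degree bound proved above.

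For Part 1, compose three bijections. The first is given by (\ref{complement}) and Lemma \ref{lemmaOrthant} with $\m{M}=\lambda\m{I}+\m{B}$ and $b=\lambda$. The second is given by Proposition \ref{propLift}. The third is the inverse of the map in Lemma \ref{lemmaOrthant} with $\m{M}=\m{Q}$ and $b=\frac1{64}$. Their composition is $\pi$.

For Part 2, let $\m{y}=\m{z}/(64\,\m{z}\tr\m{Q}\m{z})$, which lies in $Y$. Compute $\m{u}(\m{y})$, and normalize $(\m{y},\m{u}(\m{y}))$ to a point $\m{x}$ of the simplex. If $\m{z}$ is a local minimizer, then $\m{x}$ is the local maximizer that corresponds to it. Conversely, if $\m{x}$ is a local maximizer, then $\m{z}=\pi(\m{x})$ is a local minimizer.
\end{proof}

\begin{theorem}\label{thmMain}
Let $\alpha\le-2$ be an integer. Given a graph $G$ on $\C{V}$, one can construct in polynomial time an unweighted graph $G'$, whose vertex set contains $\C{V}$, such that
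\[
\m{x}\longmapsto\Supp{\m{x}}\cap\C{V}
\]
is a bijection from the local maximizers of $P(G',\alpha)$ onto the maximum cliques of $G$. Every local maximizer of $P(G',\alpha)$ is strict and global, and the complement of $G'$ has maximum degree at most $(1-\alpha)^2$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thmSim} to the matrix of Corollary \ref{corStQP}. The map $\pi$ does not change which of the first $n$ coordinates are nonzero.
\end{proof}

\begin{remark}
In particular, it is NP-hard to find a local maximizer of $\m{x}\tr\m{A}\m{x}-2\|\m{x}\|_2^2$ over the simplex. This remains true for graphs in which every vertex has at most nine non-neighbors and every local maximizer is global.
\end{remark}

\section{The remaining values of the parameter.}
\label{sectOther}

We now show that the integers $\alpha\le-2$ are exceptional. Suppose first that $\alpha<1$, and put $\m{M}=\lambda\m{I}+\m{B}$. By (\ref{complement}) and Lemma \ref{lemmaOrthant}, a point $\m{x}\in\Delta_n$ is a local maximizer of $P(G,\alpha)$ if and only if $\m{u}=\m{x}/(\m{x}\tr\m{M}\m{x})$ is a local minimizer of
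\begin{equation}\label{Porthant}
\min\quad\tfrac12\m{u}\tr\m{M}\m{u}-\m{1}\tr\m{u}\qquad\mbox{subject to}\quad\m{u}\ge\m{0}\;.
\end{equation}
Let $S=\Supp{\m{u}}$. We call $\m{u}$ a \emph{first-order point} if $\m{M}\m{u}\ge\m{1}$, with equality in the rows of $S$. For such a point, let
\[
J:=\{j\notin S:(\m{M}\m{u})_j=1\}\;,
\]
and for $I\subseteq J$ let
\[
\C{K}(I):=\{\m{d}\in\R^n:\Supp{\m{d}}\subseteq S\cup I,\ \m{d}_I\ge\m{0}\}\;.
\]
For quadratic programs the second-order condition is both necessary and sufficient \cite{Majthay,Contesse}. That is, $\m{u}$ is a local minimizer of (\ref{Porthant}) if and only if it is a first-order point and
\begin{equation}\label{secondorder}
\m{d}\tr\m{M}\m{d}\ge0\qquad\forall\;\m{d}\in\C{K}(J)\;.
\end{equation}

\begin{lemma}\label{lemmaArithmetic}
If $\alpha<1$ is not an algebraic integer, then $J=\emptyset$ at every first-order point of {\rm(\ref{Porthant})}.
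\end{lemma}

\begin{proof}
Suppose that $j\in J$. Then $\m{B}_{jS}\m{u}_S=1$ and $(\lambda\m{I}+\m{B}_{SS})\m{u}_S=\m{1}$. Hence
\[
(\m{1}\m{B}_{jS}-\m{B}_{SS})\,\m{u}_S=\lambda\,\m{u}_S\;.
\]
Since $\m{u}_S\ne\m{0}$, the number $\lambda=1-\alpha$ is an eigenvalue of an integer matrix, and so it is an algebraic integer.
\end{proof}

The values $\alpha=0$ and $\alpha=-1$ need another argument. We use the theorem of Kumar, Rao and Singhi \cite{KRS}: every graph with least eigenvalue smaller than $-2$ has an induced subgraph on at most $10$ vertices with least eigenvalue smaller than $-2$. The same statement holds with $-1$ in place of $-2$. Indeed, a graph without an induced path on three vertices is a disjoint union of cliques, whose eigenvalues are at least $-1$, while that path has least eigenvalue $-\sqrt2$.

\begin{lemma}\label{lemmaTen}
Let $\alpha\in\{0,-1\}$, and let $\m{u}$ be a first-order point at which {\rm(\ref{secondorder})} fails. Then $\m{d}\tr\m{M}\m{d}<0$ for some $\m{d}\in\C{K}(I)$ with $I\subseteq J$ and $|I|\le10$.
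\end{lemma}

\begin{proof}
Choose $I\subseteq J$ minimal such that some $\m{d}\in\C{K}(I)$ satisfies $\m{d}\tr\m{M}\m{d}<0$. By minimality, all entries of $\m{d}_I$ are positive.

We claim that, for each $j\in I$, the principal submatrix of $\m{M}$ on $(S\cup I)\setminus\{j\}$ is positive semidefinite. (The argument is familiar from the theory of copositive matrices \cite{CHL}.) Otherwise there is a vector $\m{d}'$ supported on this set with ${\m{d}'}\tr\m{M}\m{d}'<0$. Changing its sign if necessary, we may assume that $\m{d}\tr\m{M}\m{d}'\le0$. Then
\[
(\m{d}+\tau\m{d}')\tr\m{M}(\m{d}+\tau\m{d}')<0\qquad\forall\;\tau\ge0\;.
\]
If $\m{d}'_I\ge\m{0}$, then $\m{d}'\in\C{K}(I\setminus\{j\})$. If not, increase $\tau$ until the first entry of $(\m{d}+\tau\m{d}')_I$ vanishes. Both cases contradict the minimality of $I$, and the claim follows.

The principal submatrix of $\m{M}=\lambda\m{I}+\m{B}$ on $S\cup I$ is not positive semidefinite. So the complement of $G$ induces on $S\cup I$ a graph with least eigenvalue smaller than $-\lambda$, where $\lambda\in\{1,2\}$. Hence there is a set $X\subseteq S\cup I$ with $|X|\le10$ such that $\m{M}_{XX}$ is not positive semidefinite. By the claim, $X$ contains every $j\in I$. Thus $|I|\le10$.
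\end{proof}

\begin{theorem}\label{thmDich}
Fix a rational number $\alpha$. Consider the problem of deciding, for a graph $G$ and a rational $\m{x}\in\Delta_n$, whether $\m{x}$ is a local maximizer of $P(G,\alpha)$. This problem is {\rm coNP}-complete if $\alpha\in\{-2,-3,-4,\ldots\}$, and is solvable in polynomial time otherwise.
\end{theorem}

\begin{proof}
We distinguish four cases. In the last three, the first-order conditions can be checked directly, so only (\ref{secondorder}) is at issue.

{\bf Case 1:} $\alpha\ge1$, so that $\lambda\le0$. Let $i\ne j$ lie in the support of a local maximizer. By (\ref{complement}), the second-order condition along $\m{e}_i-\m{e}_j$ gives $\lambda\ge B_{ij}$. So the support is a single vertex if $\lambda<0$, and a clique if $\lambda=0$. In either case, all points of the simplex with such a support have the same objective value, and one of them is a global maximizer. Hence these points are exactly the local maximizers.

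{\bf Case 2:} $\alpha<1$ is not an integer. A rational algebraic integer is an integer, so $J=\emptyset$ by Lemma \ref{lemmaArithmetic}. Condition (\ref{secondorder}) then says that $\m{M}_{SS}$ is positive semidefinite, which can be tested in polynomial time.

{\bf Case 3:} $\alpha\in\{0,-1\}$. By Lemma \ref{lemmaTen}, it suffices to test whether $\m{d}\tr\m{M}\m{d}\ge0$ on $\C{K}(I)$ for the $O(n^{10})$ sets $I\subseteq J$ with $|I|\le10$. For each $I$, this holds if and only if $\m{M}_{SS}$ is positive semidefinite, the columns of $\m{M}_{SI}$ lie in the range of $\m{M}_{SS}$, and
\[
\m{M}_{II}-\m{M}_{IS}\m{M}_{SS}^{+}\m{M}_{SI}
\]
is copositive, where $\m{M}_{SS}^+$ is the pseudoinverse. The last matrix has order at most $10$. Its copositivity is decided by enumerating the supports of the first-order points on the simplex and solving one linear program for each.

{\bf Case 4:} $\alpha\le-2$ is an integer. A rational quadratic program over a polytope has a global optimizer of polynomial encoding length \cite{Vavasis}. Apply this to the minimization of $\m{d}\tr\m{M}\m{d}$ over $\C{K}(J)\cap[-1,1]^n$. It shows that a violation of (\ref{secondorder}) has a short certificate, so the problem is in coNP.

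For hardness, let a graph $G_0$ and an integer $k\ge2$ be given, with $k$ at most the number of vertices of $G_0$. Form $G$ by adding to $G_0$ a disjoint clique $C$ on $k-1$ vertices. Then $C$ is a maximum clique of $G$ if and only if $\omega(G_0)<k$. By Corollary \ref{corStQP}, this holds if and only if $\hat{\m{z}}(C)$ is a local minimizer. Part 2 of Theorem \ref{thmSim} converts this into an instance of our problem.
\end{proof}

Say that $\alpha$ \emph{admits an exact local formulation} if there are two polynomial-time algorithms with the following properties. The first maps each graph $G$ to a graph $G'$. The second maps $G$, together with any rational local maximizer of $P(G',\alpha)$, to a maximum clique of $G$.

\begin{corollary}\label{corOnly}
Assume that ${\rm NP}\ne{\rm coNP}$. A rational number $\alpha$ admits an exact local formulation if and only if it is an integer and $\alpha\le-2$.
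\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thmMain}. Suppose that some other rational $\alpha$ admits such a formulation. By \cite{Vavasis}, $P(G',\alpha)$ has a rational local maximizer of polynomial encoding length. By Theorem \ref{thmDich}, its local optimality can be verified in polynomial time, and the second algorithm then yields $\omega(G)$. So the coNP-complete statement $\omega(G)<k$ has short certificates, and NP $=$ coNP.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lemmaTen} cannot extend to $\alpha\le-2$. Jiang and Polyanskii \cite{JP} proved that the graphs with least eigenvalue at least $-\lambda$ are defined by finitely many forbidden induced subgraphs only when $\lambda<\lambda^*\approx2.0198$.
\end{remark}

\section{Conclusions.}
\label{conclusions}

We have shown that the Motzkin--Straus program of a suitable unweighted graph, with the fixed regularizer $-2\|\m{x}\|_2^2$, has no local maximizers other than those encoding the maximum cliques of a given graph. More generally, this program reproduces the local optima of any standard quadratic program exactly. Among the rational multiples of $\|\m{x}\|_2^2$, and unless NP $=$ coNP, the first property holds precisely for the integer multiples with coefficient at most $-2$. Two separate mechanisms exclude the other values below $1$: strict complementarity is automatic at non-integers, and degeneracy is confined to a bounded number of vertices at $0$ and $-1$.

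These results do not make the MCP easier to solve. Every clique still gives a first-order point of (\ref{PF}), and the difficulty of the problem has moved into finding an improving direction there. Two questions remain open. One is how small the graph $G'$ can be made. The other is what happens when $\alpha$ is an irrational algebraic integer, a case that Lemma \ref{lemmaArithmetic} does not cover.

\end{document}
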